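# Speculative Decoding via Lotto Trees: The Limits of Drafting from Acceptance Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Kobus and Gündüz build draft trees for speculative decoding from the probabilities $R$ with which sequences of draft indices are accepted. Their Tunstall tree maximizes the expected output of one target call. We ask how close a construction based on the exact $R$ can come to the best speed-up $s^*$ over a whole response, with $k$ drafted tokens per call and the same token-by-token verifier. When $s^*=o(k)$, the worst-case answer is a factor $3/2+o(1)$. A randomized construction attains this factor, no construction that reads the text only through $R$ and the accepted indices improves on it, and every deterministic one can lose $2-o(1)$. Over all models, which may depend on $k$, the Tunstall tree loses a factor $(1+o(1))\log k/\log\log k$. Maximizing any continuous, strictly increasing function of the distribution of the accepted length can still lose $(1-o(1))\log_2\log_2 k$, and this is sharp.

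## 1 Introduction

A large language model ordinarily needs one evaluation for each token it produces. Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) reduces this cost without changing the distribution of the text. It proceeds in rounds. A draft model $Q$ proposes a tree of $k$ tokens, the target model $P$ scores the tree in one call, and a verifier keeps one branch and adds one more token.

Kobus and Gündüz (2025) relate the choice of tree to source coding. The verifier emits a sequence of indices, each recording which draft was accepted at one position, and the trees parse this sequence as a variable-to-fixed length code would. Given the acceptance probabilities $R$ in the current context, their Algorithm 3 drafts the $k$ most probable index strings, following Tunstall (1968). Their experiments use a memoryless estimate of $R$ and find that the indices do have memory. They propose better, context-aware estimates as the way forward.

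We study what happens when the estimate is perfect. With memory, a tree determines both the output of the current round and the context in which the next round starts. A tree that is optimal for one round can then be poor for the response. We call the ratio of the best achievable speed-up $s^*$ to the speed-up of a method its *loss*.

Our contributions are:

- A randomized construction, the *Lotto tree*, with loss at most $3/2+o(1)$ when $s^*=o(k)$.
- A matching lower bound for every construction based on $R$, however much it computes, on models with $s^*=O(\log k)$. For deterministic constructions the lower bound is $2-o(1)$.
- The worst-case loss of the Tunstall tree, $(1+o(1))\log k/\log\log k$. It is reached by first-order Markov models on two tokens.
- The best worst-case loss obtainable by maximizing a continuous, strictly increasing function of the distribution of the accepted length, $(1+o(1))\log\log k$.

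Throughout, $\log$ has base two, $K=k+1$, and asymptotic statements refer to $k\to\infty$ unless another limit is named. We write $a\|b$ for concatenation, $a\preceq b$ when $a$ is a prefix of $b$, and $1^d$ for a string of $d$ ones. A *tree* $T$ is a finite, nonempty, prefix-closed set of index strings, and $|T|$ counts its nodes including the root. Its boundary $\partial T$ consists of the strings outside $T$ whose parent lies in $T$. Its subtree at $w$ is $T_w=\{j:w\|j\in T\}$.

## 2 Speculative decoding

The vocabulary is finite, and in each context the support of $Q$ contains that of $P$. At every position, drafts are drawn from $Q$ without replacement. We consider the two verifiers studied by Kobus and Gündüz.

*Greedy speculative decoding* (GSD) examines the drafts in order. It accepts a draft $y$ with probability $\min\{1,P(y)/Q(y)\}$. After a rejection it replaces $P$ by the normalized $(P-Q)_+$, removes $y$ from $Q$, and renormalizes $Q$.

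*Exponential race speculative decoding* (ERSD) draws independent $e_x\sim\mathrm{Exp}(1)$. It orders the drafts by $e_x/Q(x)$ and outputs the minimizer of $e_x/P(x)$.

Run on the complete list of drafts, either verifier produces a token $X_t$ with the target distribution, together with its index $J_t$ in the list. For GSD, continuing down the list is one way of sampling the residual distribution. The process $(X_t,J_t)$ can therefore be defined without reference to any tree. The acceptance probabilities at time $t$ are

$$R_t(j)=\Pr\{(J_{t+1},\dots,J_{t+|j|})=j\mid X_1,\dots,X_t\}.$$

A round that starts at time $t$ chooses a tree $T$ with $|T|\le K$. Exactly one $w\in\partial T$ is a prefix of the upcoming indices. The round accepts $L=|w|-1$ drafted tokens, and the next round starts at time $t+|w|$. A tree may omit a sibling of one of its nodes, since verifying that sibling needs only the target distribution at the parent.

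A **policy** chooses each tree from the full history and private randomness. Let $C_n(\pi)$ be the expected number of rounds that policy $\pi$ starts before time $n$. Define

$$C_n^*=\inf_\pi C_n(\pi),\qquad s^*=\frac{n}{C_n^*},\qquad \operatorname{loss}(\pi)=\frac{C_n(\pi)}{C_n^*}.$$

A **rule** is a policy whose choice at time $t$ depends only on $R_0,\dots,R_t$, the past indices, and private randomness. It may inspect these functions to any depth. The *Tunstall rule* takes the $k$ most probable nonempty strings, and so maximizes $\mathbf E[L]$. All our results hold for both GSD and ERSD.

The closest earlier work is that of Kobus and Gündüz (2025) and, for memoryless indices, Sequoia (Chen et al., 2024). Greedy Tunstall trees approach the entropy rate of a fixed Markov source as the trees grow (Savari and Gallager, 1997), and they are known not to be exactly optimal (see Baer, 2008). Large-budget rates for fixed models are given by Pankratov and Alistarh (2025) and Pan (2026). Our upper bounds hold uniformly over models at each budget. Han et al. (2026) optimize the throughput of a single round under a latency model. Zhao and Cai (2026) show that, within a restricted class of block drafters, maximizing the accepted length in every round can cost a constant factor. We show that for trees the factor is unbounded, determine it, and extend the lower bound to a general class of objectives.

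## 3 Lotto Trees

Suppose a competitor uses a tree $S$ that we cannot see. We spend an extra round whenever the indices leave our tree while they are still inside $S$. Our aim is to make this unlikely for every $S$ at once.

Give a path the *load* $\sum 1/R(j)$, summed over its nodes. The expected load of the part of the random index path that lies in a tree is the number of nodes of positive probability in that tree. This is the tree-size estimator of Knuth (1975). Both players thus choose a random load with mean at most $k$, and we lose when ours is the smaller.

This is the General Lotto game. A load uniform on $[0,2k]$ loses it with probability at most $1/2$ (Bell and Cover, 1980; Hart, 2008). Two further steps turn that strategy into a drafting rule. To respect the budget in every round, we split the paths into two teams with complementary loads. To make repeated losses inside $S$ rare, we randomize only below nodes of small probability.

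> **Algorithm 1** (Lotto tree)
>
> **Input:** acceptance probabilities $R$, budget $k$, parameter $\varepsilon\in(0,1/4]$.
>
> 1. Form the *core* $H=\{j: R(j)>\varepsilon,\ |j|\le\varepsilon^2k\}$.
> 2. Call $v\in\partial H$ a *seed* if $0<R(v)\le\varepsilon$. Assign the seeds one at a time to whichever of two teams has less total probability.
> 3. Put $\Lambda=2k(1-\varepsilon)/(1+\varepsilon)$ and draw $U$ uniformly from $[0,1]$. Give the teams the thresholds $U\Lambda$ and $(1-U)\Lambda$.
> 4. For $j$ at or below a seed $v$, let $\lambda(j)=\sum_{v\preceq i\preceq j}1/R(i)$.
> 5. Return $H$ together with every such $j$ for which $\lambda(j)$ is at most the threshold of its team.

Seeds with $R(v)<1/\Lambda$ are never drafted. They can be assigned last and need not be inspected. If the children of a node can be listed in decreasing order of probability, the algorithm therefore uses $O(k)$ evaluations of $R$.

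**Theorem 3.1** (Upper bound, Lotto). *Algorithm 1 always drafts at most $k$ tokens. For all $P$, $Q$ and $n$,*

$$\operatorname{loss}\le\frac32+3\varepsilon+\frac{s^*}{\varepsilon^2k}.$$

*In particular, if $s^*\le s\le k/64$, the choice $\varepsilon=(s/k)^{1/3}$ gives loss at most $3/2+4(s/k)^{1/3}$.*

The proof is in Appendix A. The single choice $\varepsilon=1/\log k$ gives $3/2+O(1/\log k)$ on all models with $s^*\le k/\log^3k$.

Algorithm 1 looks at very little of $R$, and one might expect planning over many rounds to do better. In the worst case it cannot.

**Theorem 3.2** (Lower bound, all rules). *For every large $k$ and every rule, there are arbitrarily large $n$, and models $P,Q$ with $s^*=O(\log k)$, for which*

$$\operatorname{loss}\ge\frac32-O\!\left(\frac1{\log k}\right).$$

*If the rule is deterministic, the same statement holds with the bound $2-O(1/\sqrt{\log k})$.*

The proof is in Appendix B. It uses the fact that $R$ averages over the tokens that have yet to be drafted. A token can be accepted with certainty and still reveal which indices will be accepted later. It pays to end a round just after such a token, but $R$ does not show where it will occur.

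## 4 Maximizing the Accepted Length

We now compare the constant $3/2$ with the loss of the existing construction.

**Theorem 4.1** (Loss of the Tunstall rule). *The Tunstall rule has loss at most $(1+o(1))\log k/\log\log k$, uniformly in $P$, $Q$ and $n$. For every large $k$ there are first-order Markov models on two tokens on which, as $n\to\infty$, one fixed tree is faster than the Tunstall rule by a factor $(1-o(1))\log k/\log\log k$.*

Appendix C gives the proof. The example is a burst process in the manner of Gilbert (1960). It alternates between long stretches where $P=Q$ and short stretches where the indices are fair bits. Kobus and Gündüz suggest regions of better alignment as the explanation for their measurements, and the example is an extreme case of this.

During a hard stretch, the Tunstall rule spends most of its budget on the small chance that an easy stretch is about to begin. It would do better to leave the hard stretch quickly, since the easy one can be collected afterwards. In this example $s^*=O(k/\log\log k)$. By Theorem 3.1, suitably tuned Lotto trees are faster than Tunstall trees there by a factor of at least $(2/3-o(1))\log k/\log\log k$.

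A natural repair is to give less credit to rare long acceptances. Call $\Phi$ a **length objective** if it is a continuous real function of distributions on $\{0,\dots,k\}$ that is strictly increasing under stochastic dominance. Examples include $\mathbf E f(L)$ for any strictly increasing $f$, such as the discounted length or $\log(1+L)$. A *$\Phi$-rule* chooses in each round a tree that maximizes $\Phi$ of the distribution of $L$.

**Theorem 4.2** (Length objectives).

1. *For every large $k$, every length objective $\Phi$ and every $\Phi$-rule, there are arbitrarily large $n$, and Markov models of order at most $k+1$, with $\operatorname{loss}\ge(1-o(1))\log\log k$. The $o(1)$ term does not depend on $\Phi$.*
2. *For $\Phi=\mathbf E\big[\sum_{d=1}^L 1/d\big]$, the loss is at most $1+\log\log(4K)$ for all $P$, $Q$ and $n$.*

The proof is in Appendix D. The rule in part 2 is the Tunstall construction with priority $R(j)/|j|$ in place of $R(j)$. Its harmonic objective is borrowed from Thiele's proportional approval voting. Part 1 is in the spirit of the limits on welfare-based voting rules found by Peters and Skowron (2020), although we use none of their results.

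## 5 Limitations

We count target calls, assume that $R$ is known exactly, and fix the shape of each tree before its tokens are drawn. Joint verification of sequences, and trees that adapt to the drawn tokens, are outside this model. We do not determine the best constant when $s^*$ is proportional to $k$.

The results concern the worst case, and we report no experiments. For memoryless indices the Tunstall rule remains optimal as $n\to\infty$. All our examples depend on $k$. Those of Theorems 3.2 and 4.2 also use large vocabularies and sharply ordered draft distributions, with the sharpness chosen according to $n$.

## 6 Conclusion

Exact acceptance probabilities do not make the Tunstall tree near-optimal over a response. No length objective reduces its worst-case loss to a constant. When the achievable speed-up is small compared with the budget, Lotto trees secure two thirds of it asymptotically. Guaranteeing more requires information about the text beyond the acceptance probabilities and accepted indices.

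## A Lotto trees

All three upper bounds use the following lemma.

**Lemma A.1** (Potential). *Let $D\in(0,\infty]$, and let $\varphi:\{1,\dots,K\}\to[0,\infty)$ be nondecreasing. Suppose that, whatever the history, the tree $T$ chosen by a rule for the current $R$ satisfies*

$$\mathbf E_T\sum_{w\in S\cap\partial T}R(w)\Big(\mathbf 1\{|w|\le D\}+\varphi(|S_w|)\Big)\le\varphi(|S|)\tag{1}$$

*for every tree $S$ with $|S|\le K$. Then $C_n(\text{rule})\le(1+\varphi(K))\,C_n^*+n/D$.*

*Proof.* Run the rule and any policy $\pi$ on the same process $(X_t,J_t)$, with independent private randomness. Consider a round of $\pi$ from time $\sigma$ to time $\sigma'$. For $\sigma\le t<\sigma'$, let $S^t$ be the subtree of its tree at the node $(J_{\sigma+1},\dots,J_t)$.

Call a round of the rule *internal* if it starts and ends in $[\sigma,\sigma')$. A round starting at $t\in[\sigma,\sigma')$ is internal exactly when the upcoming indices begin with some $w\in S^t\cap\partial T$. Given the history and $T$, each such $w$ has probability $R_t(w)$, and it leads to $S^{t+|w|}=(S^t)_w$. By (1) and induction on $|S^t|$, the conditional expected number of internal rounds of length at most $D$, from $t$ onward, is at most $\varphi(|S^t|)\le\varphi(K)$.

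Every start of the rule in $[\sigma,\sigma')$, except the first, is the end of an internal round. Now sum over the rounds of $\pi$ with $\sigma<n$. In total, at most $n/D$ rounds of length greater than $D$ end before time $n$. Hence $C_n(\text{rule})\le(1+\varphi(K))C_n(\pi)+n/D$. Take the infimum over $\pi$. ∎

*Proof of Theorem 3.1.* For a finite set $A$ of nodes, let

$$Z_A=\sum_{j\in A:\,R(j)>0}\frac{\mathbf 1\{j\text{ is a prefix of the upcoming indices}\}}{R(j)}.$$

Then $\mathbf E Z_A$ is the number of nodes of $A$ with positive probability.

**Budget.** The core has at most $1/\varepsilon$ nodes at each depth, and hence at most $\varepsilon k$ non-root nodes. Fix $U$, and let $A$ be the set of drafted nodes at or below a seed $v$ with threshold $\tau$. All have positive probability. Moreover $Z_A\le\tau$, and $Z_A=0$ unless the path passes through $v$. Thus $|A|\le R(v)\tau$.

The two team probabilities differ by at most $\varepsilon$, so each is at most $(1+\varepsilon)/2$. The two thresholds sum to $\Lambda$. The number of drafted tokens is therefore at most $\varepsilon k+(1+\varepsilon)\Lambda/2=k$.

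**Potential.** We verify (1) with

$$D=\varepsilon^2k,\qquad\varphi(z)=c(z-1),\qquad c=\frac1{(1-\varepsilon)\Lambda}.$$

Now let $A$ be the set of nodes of $S$ at or below a seed. If the path leaves $T$ at a node $w\in A$, then the threshold of its team is less than $\lambda(w)\le Z_A$. Given the path, this threshold is uniform on $[0,\Lambda]$. Hence

$$\mathbf E_T\sum_{w\in A\cap\partial T}R(w)\le\frac{\mathbf EZ_A}{\Lambda}\le\frac{|A|}{\Lambda}=(1-\varepsilon)c|A|.$$

Each $w\in A\cap\partial T$ has $R(w)\le\varepsilon$, and the subtrees of $S$ rooted at these nodes are disjoint subsets of $A$. Their potential terms therefore sum to at most $\varepsilon c|A|$. Altogether, the nodes of $A$ contribute at most $c|A|$ to (1).

Any other $w\in S\cap\partial T$ with $R(w)>0$ lies in $\partial H$ and has $R(w)>\varepsilon$. It must have $|w|>D$, so it contributes at most $c|S_w|$. The subtrees at these nodes are disjoint from each other, from $A$ and from the root. The left side of (1) is thus at most $c(|S|-1)$.

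Finally, for $\varepsilon\le1/4$,

$$\varphi(K)=\frac{1+\varepsilon}{2(1-\varepsilon)^2}\le\frac12+3\varepsilon.$$

Apply Lemma A.1 and divide by $C_n^*$. ∎

## B Lower bound for all rules

We use two kinds of step, which behave as follows under either verifier.

At a *free step*, $P=Q$. The index is $1$, whatever token is drawn.

At an *ordered step*, the available tokens are labelled $1,2,\dots$ and $Q(i)\propto\eta^i$. As $\eta\to0$, the drafts appear in label order with probability tending to one. When they do, the index equals the label of the output token.

Call a run *clean* if the drafts appear in label order at every ordered step up to time $n$. For fixed $k$ and $n$, the probability of a clean run tends to one as $\eta\to0$. We write $o_\eta(1)$ for errors that vanish in this limit.

*Proof of Theorem 3.2.*

**The models.** Let $g=\lceil2\log k\rceil$ and $n=N(2g+1)$. The text consists of blocks of $2g+1$ tokens, and each position in a block has its own set of tokens. Each block has a *schedule* $y:\{1,\dots,m\}\to\{1,\dots,g\}$ satisfying

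$$\sum_x y(x)\le k-2g.\tag{2}$$

A block is generated as follows.

- Position $1$ is an ordered step, at which $P$ draws $x$ uniformly from $\{1,\dots,m\}$.
- Positions $2,\dots,g+1$ are free steps. They produce fixed filler tokens, except that position $y(x)+1$ produces a random *key*. The key contains a fresh uniform *password* in $\{1,2\}^g$.
- The last $g$ positions are binary ordered steps, at which $P$ spells out the password.

We specify $m$ and the schedules below. The first schedule is fixed. Each later one will be determined by the tokens up to and including the preceding key.

The index at position $1$ has the same distribution in every block, and free steps have index $1$. Until a key is drawn, the indices of its password are independent fair bits. Consequently, $R_t$ depends only on the position within the block and on the current password, if it has been drawn. It does not depend on where future keys will occur.

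**A fast policy.** Draft all index strings that a clean run can produce from the current context, up to but excluding the next key. This takes at most $2g$ nodes to finish the current block and $\sum_x y(x)$ nodes in the next. By (2), it fits the budget. On a clean run, each round ends with a key. Thus

$$C_n^*\le N+1+o_\eta(1).\tag{3}$$

**Late starts.** Measure time from the beginning of a block, and consider any policy. The round that generates the key chose its tree before the password was drawn. It accepts the last token of the block with probability at most $k2^{-g}\le1/k$. So, with probability at least $1-1/k$, a round starts at one of the times $y(x)+1,\dots,2g+1$.

Counting these starts in the first $N-1$ blocks, together with the initial round, gives $C_n^*\ge N(1-1/k)$. Hence $s^*=O(\log k)$.

**Early starts.** Now consider a rule. Take the tree of the round that generates position $1$, and let $T$ be its subtree at the node reached when the block begins. Let $a(i)$ count the nodes of $T$ of the form $i\|1^r$ with $r\ge0$. Then $\sum_i a(i)\le k$.

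Let $J$ be the index at position $1$. If $a(J)<y(x)$, a new round starts at time $a(J)+1\le y(x)$. This early start is distinct from the late one. We choose the schedules to make it likely.

**Randomized rules.** Put $m=2\lfloor(k-2g)/(g+1)\rfloor$. Let each key also contain an independent uniform $Y\in\{1,\dots,g\}$, and give the next block the schedule

$$y(x)=\begin{cases}Y,&x\le m/2,\\ g+1-Y,&x>m/2.\end{cases}$$

Its sum is $m(g+1)/2$, so (2) holds.

Everything that the rule has seen when the block begins is independent of $Y$. Given $T$, $x$ and $J$, the value $y(x)$ is therefore uniform on $\{1,\dots,g\}$. Also, $J$ is independent of $T$ and takes each value with probability $1/m+o_\eta(1)$. In every block after the first,

$$\Pr\{\text{early start}\}\ge1-\frac{\mathbf E\,a(J)}g\ge1-\frac{k}{mg}-o_\eta(1).$$

Adding the early and late starts in blocks $2,\dots,N-1$ gives

$$C_n(\text{rule})\ge(N-2)\Big(2-\frac k{mg}-\frac1k\Big)-o_\eta(1).$$

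Here $k/(mg)=1/2+O(1/g)$. Take any $N\ge k$ and then $\eta$ small. Comparison with (3) proves the first claim.

**Deterministic rules.** Put $m=\lceil k/\sqrt g\rceil$ and $r=\lceil m(m+2g)/k\rceil$, so that $r/m=O(1/\sqrt g)$. Fix $N\ge k$ and then a small $\eta$. The probability of a clean run does not depend on the schedules.

We define the schedules block by block. Once a key is drawn, the remaining tokens of its block are determined, and so are the functions $R_t$ up to the end of that block. Simulate the rule on these functions and on the indices of a clean run. This gives the numbers $a(i)$ for the next block without using its schedule. For the first block, use the initial tree of the rule.

Let $B\subseteq\{1,\dots,m\}$ index the $r$ largest values $a(i)$. Set $y(i)=1$ for $i\in B$, and $y(i)=a(i)+1$ otherwise. For $i\notin B$ we have $a(i)<k/r\le k^2/m^2\le g$, so $y(i)\le g$. Furthermore,

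$$\sum_i y(i)\le m+(1-r/m)k\le k-2g,$$

so (2) holds.

On a clean run, there is an early start whenever $x\notin B$. Hence

$$C_n(\text{rule})\ge(N-2)\Big(2-\frac rm-\frac1k\Big)-o_\eta(1).$$

Comparison with (3) proves the second claim. ∎

## C Tunstall trees

*Proof of Theorem 4.1.*

**Upper bound.** Let $T$ be the Tunstall tree, and let $z=|S|\le K$. Let $p$ be the sum, and $q$ the maximum, of $R(w)$ over $w\in S\cap\partial T$. Condition (1) is trivial when $p=0$, so assume $p>0$.

Then $S\not\subseteq T$. Since $|T|=K$, some $v\in T$ lies outside $S$. This $v$ is neither an ancestor nor a descendant of any $w\in S\cap\partial T$, and $R(v)\ge q$. Thus $q\le\min\{p,1-p\}$.

For $a>2$, put

$$\psi(z)=a+b\ln z,\qquad b=\frac{a}{(a-1)\ln(a-1)}.$$

Since $\sum_w|S_w|\le z$, Jensen's inequality gives

$$\sum_wR(w)\psi(|S_w|)\le pa+bp\ln\frac{qz}p\le\psi(z)-(1-p)a-bp\ln\frac pq.$$

Both subtracted terms are nonnegative. If $1-p\ge1/a$, the first is at least $1$. Otherwise $p>(a-1)/a$ and $p/q>a-1$, so the second is at least $1$.

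Hence (1) holds with $\varphi=\psi-1$ and $D=\infty$, and the loss is at most $\psi(K)$. Choosing $a=2+\ln k/(\ln\ln k)^2$ gives the stated bound.

**The example.** Let $\theta=1/(\log k\cdot\log\log k)$. On the tokens $\{0,1\}$, set

$$P(0\mid0)=1-\theta,\qquad Q(0\mid0)=\frac{1-\theta}2,\qquad P(0\mid1)=Q(0\mid1)=\frac1k.$$

After token $1$, the index is always $1$. After token $0$, the pair $(X,J)$ equals $(1,1)$ with probability $\theta$, and equals each of $(0,1)$ and $(0,2)$ with probability $(1-\theta)/2$. For GSD this follows from the acceptance test. For ERSD, token $1$ wins a race exactly when the uniform variable $e_1/(e_0+e_1)$ is less than its probability, which gives the same distribution.

Call a step from token $0$ to token $0$ *noisy*. Given all the tokens, the indices at noisy steps are independent fair bits, and all other indices equal $1$. The stationary distribution $\mu$ of the tokens satisfies $\mu_0\theta=\mu_1/k$. Noisy steps have frequency $\mu_0(1-\theta)$.

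Suppose a policy uses trees with at most $W$ leaves, and hence at most $W$ nodes at each depth. Given all the tokens and the past, a round accepts $i$ or more noisy steps with probability at most $W2^{-i}$. Including its final token, it generates on average at most

$$1+\sum_{i\ge1}\min\{1,W2^{-i}\}\le\log W+3$$

noisy steps. Therefore

$$\liminf_{n\to\infty}\frac{C_n}n\ge\frac{\mu_0(1-\theta)}{\log W+3}.\tag{4}$$

The estimate is uniform over policies. Taking $W=k$ shows that $s^*=O(k/\log\log k)$ for large $n$.

In either state, $R(1^d)\ge\theta(1-1/k)^k\ge\theta/4$ for all $d\le k$. Every node of the Tunstall tree thus has probability at least $\theta/4$. Its leaves are disjoint events, so (4) applies to the Tunstall rule with $W=4/\theta$.

For comparison, use in every round the union of the path $1^{\lfloor k/2\rfloor}$ and the complete binary tree of depth $r=\lfloor\log k\rfloor-2$. This tree drafts at most $k$ tokens. A run of $\ell$ tokens $0$ contains at most $1+\ell/r$ round starts. A run of $\ell$ tokens $1$ contains at most $1+2\ell/k$. Runs of each kind have frequency $\mu_0\theta$, so

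$$\limsup_{n\to\infty}\frac{C_n}n\le\frac{\mu_0}r+2\mu_0\theta+\frac{2\mu_1}k=\mu_0\Big(\frac1r+4\theta\Big).$$

The ratio of the two rates is at least

$$\frac{1-\theta}{(\log(1/\theta)+5)(1/r+4\theta)}=(1-o(1))\frac{\log k}{\log\log k}.\qquad∎$$

## D Length objectives

For the lower bound, we first let $\Phi$ choose its preferred distribution of lengths. We then build a source on which this distribution requires the entire budget, although almost all outcomes lie in a small tree.

**Lemma D.1** (One word). *Let $\Phi$ be a length objective, and let $M$ and $N$ be positive integers with $M$ dividing $N$. There is a prefix-free set $\mathcal W$ of $2N$ words with the following properties.*

1. *Each word ends in its own closing symbol, used nowhere else. The proper prefixes of the words form a tree $T$ with $|T|=K$.*
2. *All but a fraction $1/M$ of the words are* good*: they consist of at most $M^2k/N$ ones followed by the closing symbol.*
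3. *If the upcoming indices begin with a uniform word of $\mathcal W$, then $T$ is the unique maximizer of $\Phi$, whatever follows the word.*

*Proof.* For $d\in\{0,\dots,k\}^N$, write $\Phi(d)$ for the value of $\Phi$ on the empirical distribution of its entries. Choose $d$ to maximize $\Phi(d)$ subject to $\sum_i d_i\le Mk$, and order it so that $d_1\ge\dots\ge d_N$. Strict monotonicity and $N\ge M$ give $\sum_i d_i=Mk$.

The first $N/M$ entries sum to at least $k$, and $d_1\le k$. We can therefore choose integers $0\le e_i\le d_i$ with

$$e_1=d_1,\qquad \sum_i e_i=k,\qquad e_i=0\ \text{ for } i>N/M.$$

Let $u_i$ consist of $d_i-e_i$ ones followed by $e_i$ copies of the symbol $i$. Form two words from each $u_i$ by appending two new closing symbols.

The prefixes of $u_1$ give $e_1$ non-root nodes, and each later $u_i$ adds $e_i$ more. This proves property 1. For $i>N/M$, the string $u_i$ consists of $d_i\le Mk/i\le M^2k/N$ ones. This proves property 2.

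For property 3, let $T'\ne T$ have at most $K$ nodes. Let $a_i$ be the length of the longest prefix of $u_i$ in $T'$. Let $b_i$ count the nodes of $T'$ at or below the two words formed from $u_i$. Then

$$\sum_i(d_i-a_i)\ge|T\setminus T'|\ge|T'\setminus T|\ge\sum_i b_i.$$

Also $a_i+b_i\le k$. The vector $a+b$ is thus feasible in the maximization above, and $\Phi(a+b)\le\Phi(d)$.

Given that the word is formed from $u_i$, the tree $T'$ accepts at most $a_i+b_i$ tokens. If $b_i>0$, it accepts strictly fewer on at least one of the two words. So if $b\ne0$, the value of $T'$ is strictly below $\Phi(a+b)\le\Phi(d)$.

If $b=0$, the value of $T'$ is $\Phi(a)$. This is strictly below $\Phi(d)$, because $a\le d$ and $T\not\subseteq T'$. The value of $T$ itself is $\Phi(d)$. ∎

*Proof of Theorem 4.2, part 1.* Let $h$ be the largest integer with $(4h^7)^{2^h}\le k$. Then $h=(1-o(1))\log\log k$. Put $M=h^3$ and $B_0=1$, and for $r=1,\dots,h$ define

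$$N_r=2hM^2B_{r-1},\qquad B_r=2N_rB_{r-1}.$$

Since $B_r=4h^7B_{r-1}^2$, we have $B_h=(4h^7)^{2^h-1}\le k/4$.

Let $\mathcal W_r$ and $T_r$ be given by Lemma D.1 for $M$ and $N_r$, with each closing symbol used nowhere else in the construction. A *cycle* consists of independent uniform words from $\mathcal W_1,\dots,\mathcal W_h$, in this order. Suppose first that the indices are a sequence of independent cycles.

At the beginning of word $r$, the $\Phi$-rule must choose $T_r$. Its round then ends exactly at the end of that word. The rule therefore uses $h$ rounds per cycle.

Let $S$ be the tree of proper prefixes of the cycles made entirely of good words. Counting its non-root nodes according to the word in which they end gives

$$|S|-1\le\sum_{r=1}^hB_{r-1}\Big(\frac{M^2k}{N_r}+2N_r\Big)\le\frac k2+2B_h\le k.$$

A competing policy uses $S$ at the beginning of each cycle. With probability at least $1-h/M$, all words are good and one round generates exactly the cycle. Otherwise the policy finishes the cycle one word at a time, using subtrees of the $T_r$, in at most $h$ further rounds. It uses on average at most $1+h^2/M=1+1/h$ rounds per cycle.

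Cycles are independent and have bounded length. For all large $n$, the ratio of the expected round counts therefore exceeds $h-1$, since $h/(1+1/h)>h-1$.

It remains to realize this source with GSD or ERSD. Let $P$ generate the cycles as tokens, and make every step an ordered step as in Appendix B. The last closing symbol and the tokens after it determine the next distribution, so $P$ is Markov of order at most $k+1$.

As $\eta\to0$, the acceptance probabilities up to depth $k$ converge to those used above. There are finitely many trees, the maximizers $T_r$ are unique, and $\Phi$ is continuous. For small $\eta$, the rule therefore still chooses $T_r$ at the beginning of word $r$. On a clean run, both round counts are as before. Fixing $n$ and then taking $\eta$ small gives loss greater than $h-1$. ∎

*Proof of Theorem 4.2, part 2.* The objective equals $\sum R(j)/|j|$ over the non-root nodes of the tree. These weights do not increase along paths, so a maximizer $T$ consists of the root and $k$ nodes of largest weight.

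Let $w\in\partial T$. The tree $T\cup\{w\}$ has $K$ non-root nodes, so the depths of its leaves sum to at least $K$. Each leaf $v$ satisfies $R(v)\ge|v|R(w)/|w|$, and the leaves are disjoint events. It follows that $R(w)\le|w|/K$.

Let $z=|S|\le K$. We may assume that $S\cap\partial T$ is nonempty. Let $d$ be the greatest depth in this set. The $d$ proper prefixes of a deepest node lie in $S\cap T$, so $\sum_w|S_w|\le z-d$. Hence

$$\sum_{w\in S\cap\partial T}R(w)|S_w|\le\frac{d(z-d)}K\le\frac{z^2}{4K}.\tag{5}$$

Define $\psi$ on $[0,K]$ by

$$\psi(z)=\begin{cases}4Kz,&z\le\frac1{4K},\\[4pt] 2+\log\dfrac{\log(4K)}{\log(4K/z)},&z\ge\frac1{4K}.\end{cases}$$

The two pieces meet at the value $1$. The second has derivative $1/(z\ln2\,\ln(4K/z))$, which decreases on its range and is less than $4K$ at the junction. Thus $\psi$ is increasing and concave, with $\psi(0)=0$. For $1\le z\le K$, direct substitution gives $\psi(z^2/(4K))=\psi(z)-1$.

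Apply Jensen's inequality, placing the remaining probability at $0$, and then (5):

$$\sum_{w\in S\cap\partial T}R(w)\psi(|S_w|)\le\psi\Big(\frac{z^2}{4K}\Big)=\psi(z)-1.$$

This is (1) with $\varphi=\psi-1$ and $D=\infty$. By Lemma A.1, the loss is at most $\psi(K)=1+\log\log(4K)$. ∎
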